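\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tp}{\mathrm{top}}

\title{Optimal Randomized Robustness for Dispersed Cardinality Bounds\\
in Matching, Matroid Intersection, and Matroid Parity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matching is $\rho$-robust on a set $K$ of positive integers if, for each $k \in K$, its $k$ heaviest edges weigh in expectation at least $\rho$ times as much as a best matching with at most $k$ edges.
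Matuschke, Skutella, and Soto obtained $\rho = 1/\ln 4 \approx 0.721$ from lexicographically maximal matchings, and showed that no more than $(2+\sqrt2)/4 \approx 0.854$ can be guaranteed.
We close this gap whenever any two members of $K$ differ by a factor of at least $4$.
For every such $K$ with at least two members, the best guarantee is exactly $(2+\sqrt2)/4$.
There is no restriction on the weights or on the size of $K$, and there is no error term.
The guarantee holds in every $2$-extendible system, and in particular for matroid intersection and matroid parity.
For matching and matroid intersection, a distribution attaining it can be computed in polynomial time.
The case of unrestricted $K$ is not settled here.

\bigskip
\noindent\textbf{Keywords:} Matching, Matroid intersection, Matroid parity, Robustness, Randomized strategy
\end{abstract}

\section{Introduction}
A lexicographically maximal matching gives precedence to the heaviest edges, while a maximum-weight matching cares only about the total.
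B\'erczi, Kir\'aly, Yamaguchi, and Yokoi~\cite{BKYY} showed that the two criteria agree, in matching and in matroid intersection, once distinct weights differ by a factor of more than $2$.
For general weights they conflict, and the \emph{robustness} of Hassin and Rubinstein~\cite{HR} measures how well they can be reconciled.
One commits to a solution first and learns a cardinality bound $k$ afterwards.
The $k$ heaviest elements of the solution are then compared with the best solution of size at most $k$.
For a deterministic choice, the best guarantee is $1/\sqrt2$.
This was proved for matching in~\cite{HR}, for matroid intersection in~\cite{FKM}, and for all $2$-extendible systems in~\cite{KM}.

For a random choice, Matuschke, Skutella, and Soto~\cite{MSS} placed the best guarantee between $1/\ln 4 \approx 0.721$ and $(2+\sqrt2)/4 \approx 0.854$ (see~\cite{KT} for knapsack and general independence systems).
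Their algorithm makes the weights dispersed by rounding them to randomly shifted powers of $2$, and returns a lexicographically maximal solution.
It applies to a proper subclass of the $2$-extendible systems that contains matching and matroid intersection.
Its ratio $1/\ln 4$ is tight already for the single bound $k=1$ \cite[Remark~4]{MSS}.
We are not aware of a published improvement of either bound.

In this paper, the weights are arbitrary and the dispersion is assumed of the cardinality bounds instead.
We show that the upper bound $(2+\sqrt2)/4$ is attained whenever any two possible bounds differ by a factor of at least $4$ (Theorems~\ref{thm:main} and~\ref{thm:algorithm}).
Thus one distribution serves $k = 1, 4, 16, 64, \dots$ together, and in the worst case this costs exactly as much as serving two of these values.
The result covers all $2$-extendible systems, including parity in arbitrary matroids.
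We have not been able to remove the assumption on the bounds, and Section~\ref{sec:conclusion} shows where our proof needs it.

\section{Results}
For terminology on graphs and matroids we refer to~\cite{Schrijver}.
We write $t^+ \coloneqq \max\{t,0\}$.

Let $E$ be a nonempty finite set and $w \colon E \to \RR_{>0}$ be a weight function.
Let $\cI \subseteq 2^E$ be a family of \emph{independent sets} that is closed under taking subsets and, without loss of generality, contains all singletons.
The system $(E,\cI)$ is \emph{$2$-extendible}~\cite{Mestre,KM} if, for all $X, Y \in \cI$ and $y \in Y \setminus X$, there is $Z \subseteq X \setminus Y$ with $|Z| \le 2$ and $(X \cup \{y\}) \setminus Z \in \cI$.
Matching, $b$-matching, matroid intersection, and matroid parity all give such systems (see~\cite[Section~2.4]{MSS}).

For $X \subseteq E$ and a positive integer $k$, let $\tp_k(X)$ be the total weight of the $\min\{k,|X|\}$ heaviest elements of $X$.
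Let $O_k$ be a heaviest independent set of size at most $k$, and put $\opt_k \coloneqq w(O_k)$.
For a nonempty set $K$ of positive integers, a random independent set $X$ is \emph{$\rho$-robust on $K$} if
\[
  \EE[\tp_k(X)] \ge \rho \cdot \opt_k \qquad (k \in K).
\]
We call $K$ \emph{dispersed} if $k' \ge 4k$ for all $k, k' \in K$ with $k < k'$.
Finally, let
\[
  \rho^* \coloneqq \frac{2+\sqrt2}{4}.
\]

\begin{theorem}\label{thm:main}
Let $(E,\cI)$ be a $2$-extendible system with arbitrary positive weights.
For every dispersed set $K$, there is a random independent set that is $\rho^*$-robust on $K$.
\end{theorem}

All bounds $k \ge |E|$ impose the same condition, so those in $K$, if any, can be replaced by the single bound $4|E|$.
The set remains dispersed.
We therefore assume from now on that $N \coloneqq \max K \le 4|E|$, and hence $|K| = O(\log |E|)$.

\begin{theorem}\label{thm:algorithm}
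In the setting of Theorem~\ref{thm:main}, suppose that the weights are rational and that an independence oracle and the sets $O_k$ $(k \in K)$ are given.
Then a distribution on at most $|K|$ independent sets that is $\rho^*$-robust on $K$ can be computed in polynomial time.
\end{theorem}

For matching and matroid intersection, the sets $O_k$ can themselves be found in polynomial time~\cite{Schrijver}.

The constant $\rho^*$ is best possible for \emph{every} dispersed $K$ with at least two members, even for matchings in forests.
To see this, let $k < k'$ be members of $K$, and take $k$ disjoint copies of the path with edge weights $1, \sqrt2, 1$, which is the example of~\cite{HR,MSS}.
Then $\opt_k = \sqrt2\,k$ and $\opt_{k'} = 2k$.
A matching $X$ with $f$ middle edges satisfies
\[
  \frac{\tp_k(X)}{\opt_k} + \frac{\tp_{k'}(X)}{\opt_{k'}}
  \le \frac{\sqrt2 f + (k-f)}{\sqrt2\,k} + \frac{\sqrt2 f + 2(k-f)}{2k} = 2\rho^*,
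\]
so one of the two ratios has expectation at most $\rho^*$ under any distribution.

\section{Proofs}
Our solutions are concatenations of pieces of the sets $O_k$, a construction familiar from incremental maximization~\cite{BDGH}.
When a piece is appended to $j$ elements already chosen, up to $2j$ elements of $O_k$ may be blocked, and we pessimistically assume that these are the heaviest ones.
Let $o_k(m)$ be the $m$th largest weight in $O_k$, with $o_k(m) = 0$ for $m > |O_k|$.

\begin{definition}
A \emph{plan} of length $\ell \in \{0,\dots,N\}$ consists of integers $0 = j_0 < j_1 < \dots < j_b = \ell$ and labels $k_1, \dots, k_b \in K$.
The triples $(j_{t-1}, j_t, k_t)$ are its \emph{blocks}.
Its \emph{profile} $(y_1, \dots, y_\ell)$ is defined by
\[
  y_i \coloneqq o_{k_t}(i + j_{t-1}) \qquad (j_{t-1} < i \le j_t).
\]
\end{definition}

The first lemma below says that every plan can be carried out, and it is the only place where $2$-extendibility is used.
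The second says that some plan answers any given weighting of the bounds.

\begin{lemma}\label{lem:realize}
For any plan with profile $(y_1,\dots,y_N)$, there is $X \in \cI$ with $\tp_k(X) \ge y_1 + \dots + y_k$ for all $k \le N$.
It can be found in polynomial time from the sets $O_k$ and an independence oracle.
\end{lemma}

\begin{lemma}\label{lem:plan}
Let $K$ be dispersed, and let $c_k > 0$ for $k \in K$.
Then some plan of length $N$ has a profile satisfying
\[
  \sum_{k \in K} c_k (y_1 + \dots + y_k) \ge \rho^* \sum_{k \in K} c_k \, \opt_k .
\]
\end{lemma}

The theorems follow from these lemmas by the minimax theorem, which is also how robustness and priority matching are related in~\cite{MSS}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:algorithm}]
Consider the finite zero-sum game in which one player chooses a plan of length $N$, the opponent chooses $k \in K$, and the former receives $(y_1 + \dots + y_k)/\opt_k$.
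By Lemma~\ref{lem:plan}, every mixed strategy of the opponent with full support has a response with payoff at least $\rho^*$.
By continuity, so does every mixed strategy.
Hence some distribution on plans has expected payoff at least $\rho^*$ against every $k \in K$.
Applying Lemma~\ref{lem:realize} to each plan proves Theorem~\ref{thm:main}.

Plans of length $N$ are the paths from $0$ to $N$ in the acyclic digraph on $\{0,\dots,N\}$ that has an arc from $j$ to $j'$ for each possible block $(j,j',k)$.
Each payoff is additive over the arcs of the path.
So the game is a linear program of polynomial size over unit flows, and an optimal flow decomposes into polynomially many plans.
A basic optimal solution of the game restricted to these plans uses at most $|K|$ of them.
This proves Theorem~\ref{thm:algorithm}.
\end{proof}

\subsection{Carrying Out a Plan: Proof of Lemma~\ref{lem:realize}}
Let $S, O \in \cI$, and let $O'$ be a maximal subset of $O \setminus S$ such that $Y \coloneqq S \cup O'$ is independent.
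Such a set can be found greedily.
We claim that $|O \setminus O'| \le 2|S|$.
Starting from $O$, insert the elements of $S \setminus O$ one at a time, each time restoring independence by deleting at most two elements outside $Y$.
The resulting set lies between $Y$ and $S \cup O$, so it equals $Y$ by maximality.
Hence $|O \setminus O'| \le 2|S \setminus O| + |S \cap O| \le 2|S|$.

We now fill positions $1, \dots, N$ block by block, counting an empty position as having weight $0$.
When a block $(j,j',k)$ is reached, the set $S$ of elements placed so far is independent and $|S| \le j$.
Take $O'$ as above for $O = O_k$.
For $t = 1, \dots, j'-j$, put the $t$th heaviest element of $O'$, if it exists, in position $j+t$.
This position then has weight at least $o_k(2j+t) = y_{j+t}$.
The set of all placed elements is the required $X$.

\subsection{Finding a Plan: Proof of Lemma~\ref{lem:plan}}
Let $r \coloneqq \sqrt2 - 1$ and $\beta \coloneqq r^2$, so that $1 - \beta = 2r$ and $1 + \beta = 1/\rho^*$.
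The constant enters through the relation
\begin{equation}\label{eq:basic}
  \frac{z(1-z)}{1+z} = \beta - \frac{(z-r)^2}{1+z} \le \beta \qquad (z \ge 0).
\end{equation}
Define
\[
  p_i \coloneqq \sum_{k \in K,\ k \ge i} c_k, \qquad
  P(j) \coloneqq p_1 + \dots + p_j = \sum_{k \in K} c_k \min\{j,k\}.
\]
Then $p_1 \ge \dots \ge p_N > 0$.
Let $D(j)$ be the maximum of $\sum_{i \le j} p_i y_i$ over all plans of length $j$.
The lemma states that
\begin{equation}\label{eq:goal}
  \sum_{k \in K} c_k \, \opt_k \le (1+\beta) D(N).
\end{equation}

The function $D$ is nondecreasing and $D(0) = 0$.
Take the upper concave envelope of the points $(P(j), D(j))$, $0 \le j \le N$, and let $\hat D(j)$ be its value at $P(j)$.
Then
\[
  D(j) \le \hat D(j) = \sum_{i \le j} p_i \theta_i = \sum_{n=1}^N (\theta_n - \theta_{n+1}) \, P(\min\{j,n\})
\]
for some slopes $\theta_1 \ge \dots \ge \theta_N \ge \theta_{N+1} \coloneqq 0$.
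Call $j$ \emph{tight} if $D(j) = \hat D(j)$.
The points $0$ and $N$ are tight, and so is every $n$ with $\theta_n > \theta_{n+1}$.
Let $0 = v_0 < v_1 < \cdots$ be the tight points.

\begin{claim}\label{cl:gap}
We have $v_1 = 1$, and $v_{i+1} \le 2 v_i$ for $i \ge 1$.
\end{claim}

\begin{proof}
Let $a = v_i$ and $b = v_{i+1}$, so that $\theta_{a+1} = \dots = \theta_b$.
Take an optimal plan of length $b$.
Dropping its last position gives
\[
  D(b) - p_b y_b \le D(b-1) \le \hat D(b-1) = D(b) - p_b \theta_b.
\]
Thus $y_b \ge \theta_b$, and the label $k$ of the last block satisfies $o_k(b) \ge \theta_b$.
Suppose that $b \ge 2a+1$.
Then $o_k(2a+1) \ge \theta_{a+1}$, and appending the block $(a,a+1,k)$ to an optimal plan of length $a$ shows that $a+1$ is tight.
Hence $b = a+1$, which forces $a = 0$ and $b = 1$.
\end{proof}

Let $k \in K$, and let $j < k/2$ be tight.
Appending the block $(j,k-j,k)$ to an optimal plan of length $j$ yields
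\begin{equation}\label{eq:block}
  \sum_{m=2j+1}^{k} p_{m-j} \, o_k(m) \le \hat D(k-j) - \hat D(j).
\end{equation}
We bound $\opt_k$ by combining these inequalities with multipliers $\zeta^k_j$, where $\zeta^k_j = 0$ unless $j$ is tight and $j < k/2$.
For $m \le k$, the coefficient of $o_k(m)$ in the combination and its partial sums are
\[
  a_k(m) \coloneqq \sum_{j < m/2} \zeta^k_j \, p_{m-j}, \qquad
  A_k(m) \coloneqq \sum_{m'=1}^{m} a_k(m') = \sum_{j < m/2} \zeta^k_j \bigl(P(m-j) - P(j)\bigr).
\]
For $i = 0, 1, \dots$ in turn, as long as $v_i < k/2$, choose $\zeta^k_{v_i}$ so that $a_k$ has average $1$ on the integer interval
\[
  I_i \coloneqq \bigl(2v_i,\ \min\{2v_{i+1}, k\}\bigr].
\]
These intervals partition $\{1,\dots,k\}$, and only $v_0, \dots, v_i$ contribute to $a_k$ on $I_i$.
So the multipliers are uniquely determined.

\begin{claim}\label{cl:mult}
The multipliers are nonnegative and have the following properties.
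\begin{enumerate}
\item[\rm(a)] $A_k(m) \ge m$ for $m \le k$, with equality if $m = k$ or $m/2$ is a tight point.
\item[\rm(b)] If $k < k'$, then $\zeta^k_j \le \zeta^{k'}_j$ for every $j$.
\item[\rm(c)] If $2v_{i+1} \le k$, then $\bigl(P(v_{i+1}) - P(v_i)\bigr) \sum_{j \le v_i} \zeta^k_j \ge v_{i+1} - v_i$.
\end{enumerate}
\end{claim}

\begin{proof}
Clearly $\zeta^k_0 > 0$.
Suppose that the multipliers of $v_0, \dots, v_i$ are nonnegative.
Then $a_k$ is nonincreasing on $I_i$, so its last value there is at most $1$.
The contribution of $v_0, \dots, v_i$ stays at most $1$ on $I_{i+1}$, and hence $\zeta^k_{v_{i+1}} \ge 0$.
Since $a_k$ is nonincreasing with average $1$ on each interval, (a) follows as well.

For (b), let $v$ be the largest tight point below $k/2$.
The constructions for $k$ and $k'$ agree for $j < v$, and $\zeta^k_j = 0$ for $j > v$.
The case $j = v$ follows from $A_{k'}(k) \ge k = A_k(k)$.

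For (c), note that $a_k(m) \le p_{m-v_i} \sum_{j \le v_i} \zeta^k_j$ on $I_i$.
Now average over $I_i$, and use that the average of $p$ on $(v_i, 2v_{i+1} - v_i]$ is at most its average on $(v_i, v_{i+1}]$.
\end{proof}

The sequence $o_k$ is nonnegative and nonincreasing.
Hence summation by parts, Claim~\ref{cl:mult}(a), and \eqref{eq:block} give
\begin{equation}\label{eq:opt}
  \opt_k \le \sum_{m=1}^k a_k(m) \, o_k(m)
  \le \sum_j \zeta^k_j \bigl(\hat D(k-j) - \hat D(j)\bigr)
  = \sum_{n=1}^N (\theta_n - \theta_{n+1}) \, Q_k(n),
\end{equation}
where
\[
  Q_k(n) \coloneqq \sum_{j < n} \zeta^k_j \bigl(P(\min\{k-j,n\}) - P(j)\bigr) \le A_k(k) = k.
\]

\begin{claim}\label{cl:load}
For every tight $n \ge 1$,
\[
  \sum_{k \in K,\ k > n} c_k \bigl(Q_k(n) - n\bigr) \le \beta P(n).
\]
\end{claim}

We prove this claim in the next subsection.
Since $Q_k(n) \le k$ and $P(n) = \sum_k c_k \min\{n,k\}$, it implies $\sum_k c_k Q_k(n) \le (1+\beta) P(n)$ for every tight $n \ge 1$.
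Only tight $n$ contribute to \eqref{eq:opt}, so
\[
  \sum_{k \in K} c_k \, \opt_k \le (1+\beta) \sum_{n=1}^N (\theta_n - \theta_{n+1}) P(n) = (1+\beta) D(N).
\]
This is \eqref{eq:goal}.

\subsection{Using the Dispersion: Proof of Claim~\ref{cl:load}}
We may assume $n < N$, as otherwise the sum is empty.
For every $k' \in K$ with $k' \ge 2n$, the definition of $Q_{k'}$ and Claim~\ref{cl:mult}(a) give
\begin{equation}\label{eq:far}
  Q_{k'}(n) = \sum_{j<n} \zeta^{k'}_j \bigl(P(n) - P(j)\bigr), \qquad
  2n = \sum_{j<n} \zeta^{k'}_j \bigl(P(2n-j) - P(j)\bigr).
\end{equation}

\paragraph{Case 1: No member of $K$ lies strictly between $n$ and $2n$.}
Then $p_i = p_{n+1}$ for $n < i \le 2n$.
Put $z \coloneqq n p_{n+1} / P(n)$.
For $j < n$, the concavity of $P$ gives $P(n) - P(j) \le (n-j) P(n)/n$, and so
\[
  P(2n-j) - P(j) = P(n) - P(j) + (n-j) p_{n+1} \ge (1+z) \bigl(P(n) - P(j)\bigr).
\]
By \eqref{eq:far}, we have $Q_{k'}(n) \le 2n/(1+z)$ for every $k' > n$ in $K$.
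The corresponding $c_{k'}$ add up to $p_{n+1}$.
Hence the sum in the claim is at most $P(n) \, z(1-z)/(1+z) \le \beta P(n)$.

\paragraph{Case 2: Some $k \in K$ satisfies $n < k < 2n$.}
Multiplying $c$ by a positive constant changes neither the tight points nor the values of $Q$, so we may assume $p_k = 1$.
Let $s \coloneqq 1 - c_k = \sum_{k' > k} c_{k'}$.
As $K$ is dispersed, $k$ is its only member in $(n,2n)$, and
\[
  p_i = 1 \quad (k/4 < i \le k), \qquad p_i = s \quad (k < i \le 2k).
\]
Let $v$ be the largest tight point below $k/2$.
Since $k \ge 3$, Claim~\ref{cl:gap} gives $v \ge 1$ and then $v \ge k/4$.
So for $2v < m \le k$ and $j \le v$ we have $p_{m-j} = 1$.
Since $a_k$ has average $1$ on $(2v,k]$, it follows that $\sum_j \zeta^k_j = 1$.

We may thus regard $\zeta^k$ as the distribution of a random index $L \le v$.
Put $d_0 \coloneqq P(k) - k$, so that $P(j) = j + d_0$ for $k/4 \le j \le k$.
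The equation $A_k(k) = k$ becomes
\begin{equation}\label{eq:balance}
  \EE[L + P(L)] = d_0.
\end{equation}
Moreover, $Q_k(n) = A_k(k) - \EE[(k-L-n)^+]$, that is,
\begin{equation}\label{eq:near}
  Q_k(n) - n = \EE[\min\{L, k-n\}].
\end{equation}

Now let $k' > k$ be a member of $K$, and put $\xi_j \coloneqq \zeta^{k'}_j - \zeta^k_j$.
By Claim~\ref{cl:mult}(b) and its proof, $\xi$ is nonnegative and vanishes for $j < v$.
We have $P(2n-L) = 2n - L + d_0 - (1-s)(2n-k-L)^+$.
Together with \eqref{eq:balance}, this turns the two equations in \eqref{eq:far} into
\begin{align*}
  Q_{k'}(n) - n &= \EE[L] + \sum_{v \le j < n} \xi_j (n-j),\\
  (1-s) \, \EE[(2n-k-L)^+] &= \sum_{v \le j < n} \xi_j \bigl(P(2n-j) - P(j)\bigr).
\end{align*}
Since $P(2n-j) - P(j) \ge (1+s)(n-j)$, we obtain
\begin{equation}\label{eq:later}
  Q_{k'}(n) - n \le \EE[L] + \frac{1-s}{1+s} \, \EE[(2n-k-L)^+].
\end{equation}

It is convenient to measure lengths in units of $k/2$.
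Extend $P$ linearly between integers, and put
\[
  J \coloneqq \frac{2L}{k}, \quad
  h \coloneqq \frac{2n}{k} - 1, \quad
  x \coloneqq 1-h, \quad
  d \coloneqq \frac{2d_0}{k}, \quad
  \Delta(t) \coloneqq \frac2k \, P\Bigl(\frac{kt}{2}\Bigr) - t, \quad
  g \coloneqq \frac{s(1-s)}{1+s}.
\]
Then $0 \le J < 1$, $0 < h < 1$, and $0 \le g \le \beta$.
On $[0,1]$ the function $\Delta$ is concave and nondecreasing, with $\Delta(0) = 0$ and $\Delta(t) = d$ for $t \ge 1/2$.
Equation~\eqref{eq:balance} reads
\begin{equation}\label{eq:balance2}
  \EE[2J + \Delta(J)] = d.
\end{equation}
Multiply \eqref{eq:near} by $c_k = 1-s$ and \eqref{eq:later} by $c_{k'}$, and add up.
It then remains to show that
\begin{equation}\label{eq:target}
  \EE[F(J)] \le \beta(1+h+d), \quad \text{where} \quad
  F(t) \coloneqq (1-s) \min\{t,x\} + st + g \, (2h-t)^+ .
\end{equation}

\paragraph{Case 2a: $h \le 1/2$.}
Let $\Gamma \coloneqq \beta(1+h+d) - 2hg$, and note that $\Gamma \ge \beta(x+d) > 0$.
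We must show that $\EE[F(J)] - 2hg \le \Gamma$.
If $d = 0$, then $J = 0$ by \eqref{eq:balance2}, and we are done as $F(0) = 2hg$.
So let $d > 0$.
Since $x \ge 1/2$, concavity gives $\Delta(t) \ge d \min\{1, t/x\}$.
By \eqref{eq:balance2}, it suffices to prove
\begin{equation}\label{eq:pointwise}
  F(t) - 2hg \le \frac{\Gamma}{d} \bigl(2t + d \min\{1, t/x\}\bigr) \qquad (0 \le t \le 1).
\end{equation}
On each of $[0,x]$ and $[x,1]$, the left-hand side is convex and the right-hand side is affine.
So only $t \in \{0, x, 1\}$ has to be checked.

At $t = 0$ both sides vanish.
At $t = x$ the left-hand side is at most $x$, and \eqref{eq:basic} with $z = x/(x+d)$ gives $xd/(2x+d) \le \beta(x+d) \le \Gamma$, as required.
At $t = 1$, writing $u \coloneqq d/(2+d)$, inequality \eqref{eq:pointwise} is equivalent to
\[
  u \bigl(1 - (1-s)h\bigr) + 2hg(1-u) \le \beta(1+h+d).
\]
Both sides are affine in $h$, so we check this at $h = 0$ and at $h = 1$.
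At $h = 0$ it is \eqref{eq:basic} with $z = 1/(1+d)$.
At $h = 1$, after multiplication by $1-u = 2/(2+d)$, it reads $u(1-u)s + 2g(1-u)^2 \le 2\beta$.
By \eqref{eq:basic} we have $2g \le 2\beta - (s-r)^2$.
With $\eta \coloneqq (s-r)(1-u)$, this gives
\begin{align*}
  u(1-u)s + 2g(1-u)^2
  &\le r u(1-u) + (u\eta - \eta^2) + 2\beta(1-u)^2\\
  &\le r u(1-u) + \frac{u^2}{4} + 2\beta(1-u)^2\\
  &\le 2\beta \bigl(2u(1-u) + u^2 + (1-u)^2\bigr) = 2\beta,
\end{align*}
where the last inequality uses $r \le 4\beta$ and $1/4 \le 2\beta$.

\paragraph{Case 2b: $h > 1/2$.}
Let $\tau(t) \coloneqq \Pr[J > t]$, which is less than $1$ for $t \ge 0$ because $\zeta^k_0 > 0$.
If $v_{i+1} \le v$, then on $[2v_i/k, 2v_{i+1}/k)$ the function $\tau$ is the constant $1 - \sum_{j \le v_i} \zeta^k_j$.
By Claim~\ref{cl:mult}(c), the average slope of $\Delta$ on this interval is at least $\tau/(1-\tau)$.
For $t \ge 2v/k$ we have $\tau(t) = 0$.
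Hence \eqref{eq:balance2} gives
\[
  d = \int_0^1 \tau(t) \bigl(2 + \Delta'(t)\bigr) \, dt
  \ge \int_0^1 \Bigl(2\tau + \frac{\tau^2}{1-\tau}\Bigr) dt
  = \int_0^1 \Bigl(\tau + \frac{\tau}{1-\tau}\Bigr) dt .
\]
Since $2h > 1$, the slope of $F$ is $1-g$ on $[0,x]$ and $s-g$ on $[x,1]$.
Also, $\EE[F(J)] = 2hg + \int_0^1 F'(t) \tau(t) \, dt$.
Therefore
\begin{equation}\label{eq:B}
  \EE[F(J)] - \beta d \le 2hg + x B(1-g) + h B(s-g),
\end{equation}
where
\[
  B(\kappa) \coloneqq \max_{0 \le \tau < 1} \Bigl( (\kappa - \beta)\tau - \frac{\beta\tau}{1-\tau} \Bigr)
  = \begin{cases}
      0 & (\kappa \le 2\beta),\\
      \bigl(\sqrt{\kappa - \beta} - r\bigr)^2 & (\kappa \ge 2\beta).
    \end{cases}
\]
Put $q \coloneqq \beta - g \in [0,\beta]$.
We claim that
\begin{equation}\label{eq:Bbounds}
  B(1-g) \le \beta + \frac{q}{2}, \qquad B(s-g) \le \frac{3q}{2}.
\end{equation}

The function $B$ is convex, being a maximum of affine functions.
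So the first bound follows from its two extreme cases, $B(1-\beta) < 0.16 < \beta$ and $B(1) < 0.25 < 3\beta/2$.

For the second bound we may assume $s - g > 2\beta$.
The quantity $s - g = 2s^2/(1+s)$ increases with $s$ and is less than $2\beta$ at $s = r$, so $\sigma \coloneqq s - r$ is positive.
The bound is equivalent to $s - g - \beta \le (r + \sqrt{3q/2})^2$, that is, to
\[
  \sigma + r - 3\beta \le r\sqrt{6q} + \frac{q}{2}.
\]
By \eqref{eq:basic} we have $q \ge \sigma^2/2$.
As $\sqrt3\,r > 0.7$ and $3\beta - r > 0.1$, the right-hand side exceeds the left-hand side by at least $\sigma^2/4 - 0.3\,\sigma + 0.1 = (\sigma/2 - 0.3)^2 + 0.01$.
This proves \eqref{eq:Bbounds}.

Substituting \eqref{eq:Bbounds} into \eqref{eq:B} and using $x < h$, we obtain
\[
  \EE[F(J)] - \beta d \le 2h(\beta - q) + x\Bigl(\beta + \frac q2\Bigr) + \frac{3hq}{2}
  = \beta(1+h) + \frac{q(x-h)}{2} \le \beta(1+h).
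\]
This is \eqref{eq:target}, and the proof of Claim~\ref{cl:load} is complete.

\section{Concluding Remarks}\label{sec:conclusion}
For dispersed cardinality bounds, copies of a path with three edges are a worst case for randomized robustness among all $2$-extendible systems.
The theorem also says something about the bounds outside $K$, because $k \mapsto \EE[\tp_k(X)]$ is concave and nondecreasing.
For example, suppose that $\opt_k$, with $\opt_0 = 0$, is affine between consecutive members of $K \cup \{0\}$ and constant from $\max K$ on.
Then our distribution is $\rho^*$-robust for all $k$.

The same constant appears when the weights, and not the bounds, are dispersed in a suitable way.
Suppose that all weights in a matching or matroid intersection instance are powers of $\sqrt2$.
Round them down to the even powers or to the odd powers, with probability $1/2$ each, and take a lexicographically maximal solution.
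Each weight keeps the fraction $\rho^*$ of its value in expectation, so the argument of~\cite[Theorem~2]{MSS} gives $\rho^*$-robustness for all $k$.

We conjecture that $\rho^*$ is attainable with no assumption on either the weights or the bounds, but we have not proved this.
The dispersion of $K$ is used only in Claim~\ref{cl:load}, and that claim can fail without it.
Take $K = \{2,3,4\}$ and $(c_2,c_3,c_4) = (0.55, 0.07, 0.38)$, and suppose that all points are tight.
For $n = 2$, the left-hand side of the claim is about $0.3451$, while $\beta P(2)$ is about $0.3431$.
This is not a counterexample to the conjecture, but it shows that a proof along these lines needs other multipliers or additional inequalities.

\end{document}
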